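\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\lin}[1]{\left\langle #1\right\rangle}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mH}{\mathbf{H}}
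\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\asref}[1]{A\ref{#1}}
\allowdisplaybreaks

\title{Paying Only for Negative Curvature: A Differentially Private\\ Non-Convex Optimizer with a Hidden Filter Bank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy (DP) limits how small the gradient of a trained model can be made. With $N$ samples, $d$ parameters and $\beta\asymp\sqrt d/(N\epsilon)$, the Kalman-filter optimizer DiSK reaches squared gradient norm $\tO(\beta)$, and variance-reduced methods reach $\tO(\beta^{4/3})$. For convex losses the optimal value is $\tilde\Theta(\beta^2)$.
This paper shows that the gap closes when only a small fraction of the Hessian spectrum is negative. We give a polynomial-time algorithm for smooth Lipschitz losses with Lipschitz Hessians. If the Hessian of the empirical risk has at most $r\le d\beta^{4/3}$ negative eigenvalues at each point, the algorithm reaches
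$\tO\big(\beta^2+\beta^{8/7}(r/d)^{1/7}\big)$.
The positive eigenvalues are unrestricted, the negative ones may be as large as the smoothness constant, and the negative directions may vary with the point and with the data. For constant $r$, the bound is polynomially better than $\beta^{4/3}$ once $d\ge (N\epsilon)^{4/5+\Omega(1)}$. Once $d\ge(N\epsilon)^{3/2}$, it is optimal among all DP algorithms up to logarithms. A similar result holds when only the sum of the negative eigenvalues is bounded.
The algorithm hides its iterates, injects low-rank noise along the unstable directions, and ties the iterate to a bank of noisy constant-gain filters. Its privacy does not depend on the eigenvalue condition.
\end{abstract}

\section{Introduction}\label{sec:intro}
Private training of a non-convex model usually follows DPSGD \citep{abadi2016}: each gradient is perturbed, and the privacy losses of the steps are added up. A natural way to do better is to denoise the perturbed gradients. DiSK \citep{disk} does this with a simplified Kalman filter. For $L$-smooth losses with gradients bounded by $G$ and initial suboptimality $\Delta$, its privacy-utility trade-off has the form
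\begin{equation}\label{eq:disk}
\E\norm{\nabla F(\hat\xx)}^2=\tO\big(\beta\sqrt{L\Delta}\big),\qquad \beta:=\frac{G\sqrt d}{N\epsilon},
\end{equation}
and it differs from the bound for DPSGD by a problem-dependent factor. Scaling the noise to gradient differences improves the order to $\tO(\beta^{4/3})$ \citep{arora2023,tran2022,murata2023}. For $d\ge N\epsilon$ this is the best general bound we know of in the literature, and Lipschitz Hessians are not known to improve it \citep{ganesh2023,lowy2024}. Convex losses allow $\tO(\beta^2)$, which is optimal \citep{arora2023}.

These guarantees treat an objective with one direction of strong negative curvature in the same way as an objective with $d$ of them. In both cases the algorithm privatizes a long trajectory in all $d$ coordinates. Yet gradient descent amplifies the influence of a sample only along directions of negative curvature. This suggests privatizing only those directions during the run, and paying for the others essentially once, when the model is released. Two difficulties arise. The unstable directions are themselves private, and they move. Moreover, a long hidden run builds up a large sensitivity along flat directions, and isotropic output noise that covers it would destroy stationarity along stiff directions. We resolve both.

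\subsection{Contributions}
\begin{itemize}[leftmargin=12pt]
\item {\bf Algorithm Design:} Algorithm~\ref{alg:main} runs hidden gradient descent with two additions. Low-rank noise acts on the negative eigenspace of the current Hessian. Logarithmically many filters track noisy observations of the iterate and pull it toward their estimates.
\item {\bf Privacy Analysis:} We prove $(\epsilon,\delta)$-DP by a feedback coupling of two runs, which allows the noise to be degenerate and data-dependent (Theorem~\ref{thm:privacy}).
\item {\bf Privacy-Utility Trade-off:} Suppose that at most $r$ Hessian eigenvalues lie below $-\lambda$. For small enough $r/d$, we replace $L$ by $\lambda$ in \eqref{eq:disk}, up to the unavoidable term $\beta^2$ and a term of order $\lambda^2$ (Theorem~\ref{thm:main}). The resulting rates beat $\beta^{4/3}$ and, in high dimension, match the lower bound for all algorithms (Corollary~\ref{cor:main}, Proposition~\ref{prop:lower}, Table~\ref{tab:rates}).
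\end{itemize}
The gain depends on the negative spectrum. We do not improve the worst-case bound over all smooth Lipschitz losses.

\begin{table}[ht]
\centering
\caption{Squared gradient norm, with $n=N\epsilon$. Constants and logarithms are omitted, and bounds on the expected norm are squared. The last two columns take $r=\cO(1)$.}\label{tab:rates}
\medskip
\begin{tabular}{lllll}
\toprule
Method & Time & Bound & $d=n$ & $d=n^{3/2}$\\
\midrule
DiSK \citep{disk} & polynomial & $\beta$ & $n^{-1/2}$ & $n^{-1/4}$\\
SpiderBoost \citep{arora2023} & polynomial & $\beta^{4/3}$ & $n^{-2/3}$ & $n^{-1/3}$\\
Warm start \citep{lowy2024} & exponential & $d^{1/3}\beta^2$ & $n^{-2/3}$ & $1$\\
{\bf Corollary~\ref{cor:main}(a)} & polynomial & $\beta^2+\beta^{8/7}(r/d)^{1/7}$ & $n^{-5/7}$ & $n^{-1/2}$\\
\midrule
Lower bound & any & $\beta^2$ & $n^{-1}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
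\subsection{Problem Definition \& Notations}
Given a dataset $\cD=(\xi_1,\dots,\xi_N)$ and a public starting point $\xx_0$, we seek a point with small gradient for
\[
F(\xx)=\frac1N\sum_{i=1}^N f(\xx;\xi_i),\qquad \xx\in\R^d .
\]
In utility statements, $\Delta>0$ is a public upper bound on $F(\xx_0)-\inf F$. We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ for the Frobenius norm. For a symmetric matrix $\mH$ with eigenvalues $h_1\le\dots\le h_d$, let
\[
\chi_r(\mH)=(-h_{r+1})_+,\qquad \tr_-(\mH)=\sum_{i}(-h_i)_+,
\]
where $(a)_+=\max\{a,0\}$, and $\chi_r=0$ if $r\ge d$. Thus $\chi_r(\mH)\le\lambda$ means that at most $r$ eigenvalues lie below $-\lambda$. A scalar function is applied to $\mH$ through its eigenvalues.

\subsection{Differentially private optimization}
\begin{definition}[\citealp{dwork2014}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\cD)\in\mathcal S]\le e^\epsilon\Pr[\mathcal A(\cD')\in\mathcal S]+\delta$ whenever $\mathcal S$ is measurable and $\cD'$ is obtained from $\cD$ by replacing one sample.
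\end{definition}
Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. We will establish privacy through the following standard change of measure, proved in Appendix~\ref{app:tools}.
\begin{lemma}[Adapted Gaussian shifts]\label{le:shift}
Let $\omega=(\omega_1,\dots,\omega_K)$ consist of independent standard Gaussian vectors. Let $\bb=(\bb_1,\dots,\bb_K)$, where $\bb_k$ is a measurable function of $\omega_1,\dots,\omega_{k-1}$. Let $\ell\ge1$, and suppose that measurable maps $\mathcal A,\mathcal A'$ satisfy
\[
\Pr\Big[\mathcal A(\omega)=\mathcal A'(\omega+\bb)\ \text{ and }\ \norm{\bb}^2\le\frac{\epsilon^2}{8\ell}\Big]\ge1-\delta_0 .
\]
Then $\Pr[\mathcal A(\omega)\in\mathcal S]\le e^\epsilon\Pr[\mathcal A'(\omega)\in\mathcal S]+\delta_0+e^{-\ell}$ for every measurable $\mathcal S$.
\end{lemma}

\subsection{Kalman filter}
When a random walk is observed in isotropic Gaussian noise, the steady-state Kalman filter is $\zz_{t+1}=(1-\kappa)\zz_t+\kappa\yy_t$, where $\yy_t$ is the observation and $\kappa\in(0,1)$ is the gain. DiSK applies a recursion of this form to privatized gradients. We apply it to noisy observations of the iterate, with several gains at once. No optimality property of the filter is used.

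\subsection{Related Works}
{\bf Private stationary points:} Besides the results above, \citet{lowy2024} combine the exponential mechanism with SpiderBoost and obtain $\tO(d^{1/3}\beta^2)$ when a near-minimizer lies in a known bounded set. This improves on $\beta^{4/3}$ for $d<N\epsilon$. They also attain the convex rate under quasar-convexity or a Kurdyka--{\L}ojasiewicz condition. Both conditions exclude suboptimal local minima, which we allow.

{\bf Spectral conditions:} \citet{li2022} and \citet{dpzero} obtain dimension-free bounds when the gradients, or the entire Hessian, have low effective dimension. We constrain only the negative part of the Hessian, separately at each point.

{\bf Hidden iterates:} Privacy amplification by iteration \citep{feldman2018,altschuler2022} uses the non-expansiveness of convex gradient steps. Hiding the iterates of DPSGD does not help for general non-convex losses \citep{annamalai2024}.

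{\bf Borrowed ideas:} Coupling two trajectories by shifting a degenerate noise on the unstable modes comes from the ergodic theory of stochastic PDEs \citep{ems2001,hairer2002}. Geometrically increasing proximal weights are the recursive regularization of \citet{allenzhu2018}, used for private convex problems by \citet{arora2023}; see also the localization of \citet{feldman2020}. Tying an iterate to its moving average appears in elastic averaging \citep{easgd}. Our contribution is a curvature-dependent noise and a coupling that let these tools give a privacy guarantee without convexity.

\section{Algorithm design}\label{sec:algorithm}
\subsection{Sensitivity dynamics and low-rank noise}
Run gradient descent with step size $\eta$ on two neighboring datasets, and let $\vv_t$ be the difference of the iterates. To first order,
\[
\vv_{t+1}=(\mI-\eta\mH_t)\vv_t-\eta\ee_t,\qquad \mH_t=\nabla^2F(\xx_t),\quad \norm{\ee_t}\le 2G/N .
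\]
Only the negative eigenvalues of $\mH_t$ cause exponential growth. Given a threshold $\lambda>0$, we add the noise $\theta\mP_t\uu_t$ to the update, where $\uu_t\sim\cN(0,\mI_d)$ and
\begin{equation}\label{eq:phi}
\mP_t=\phi(\mH_t),\qquad \phi(h)=\Big(\sqrt{(-h)_+}-2\sqrt\lambda\Big)_+ .
\end{equation}
In the analysis, we shift $\uu_t$ in one of the runs by $4\eta\mP_t\vv_t/\theta$. This replaces $\mH_t$ by $\mH_t+4\mP_t^2\succeq-8\lambda\mI$ and removes the strong instability. The two runs use slightly different matrices $\mP_t$. Since these have low rank, the error from this mismatch depends on $r$ and not on $d$.

\subsection{The filter bank}
The shift reduces $\norm{\vv_t}$ only to about $G/(\lambda N)$, which is too large to cover with output noise. To shrink it further, we keep filter states $\zz^0,\dots,\zz^J$ with weights $\mu_j=80\lambda\cdot2^j$ and run noisy gradient descent on
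\begin{equation}\label{eq:psi}
\Psi(\xx,\zz^0,\dots,\zz^J)=F(\xx)+\sum_{j=0}^J\frac{\mu_j}{2}\norm{\xx-\zz^j}^2 .
\end{equation}
The update of $\zz^j$ is then a filter with gain $\eta\mu_j$. Stationary points of $\Psi$ give stationary points of $F$. Shifting the noise of filter $j$ contracts the two runs at a rate of about $\mu_j$. The analysis needs only the slowest filter for the whole run, and it uses the faster ones over shorter and shorter windows before the release.

\begin{algorithm}[ht]
\caption{Private optimizer with a hidden filter bank}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\xx_0,\cD,L,\rho,\delta$; integers $T,r\ge1$; $\lambda\in(0,L/80]$; $\sigma>0$
\STATE {\bfseries Initialize:} parameters as in \eqref{eq:params}; $\zz_0^j=\xx_0$ for all $j$; $\tau$ uniform on $\{0,\dots,T-1\}$
\FOR{$t=0,\dots,\tau-1$}
\STATE Draw $\uu_t,\ww_t^0,\dots,\ww_t^J$ independently from $\cN(0,\mI_d)$
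\STATE $\mP_t=\phi(\nabla^2F(\xx_t))$ \hfill{\it \# Unstable directions}
\STATE $\xx_{t+1}=\xx_t-\eta\big(\nabla F(\xx_t)+\sum_{j}\mu_j(\xx_t-\zz_t^j)\big)+\theta\mP_t\uu_t$ \hfill{\it \# Hidden iterate}
\STATE $\zz_{t+1}^j=(1-\kappa_j)\zz_t^j+\kappa_j(\xx_t+s_j\ww_t^j)$ for $j=0,\dots,J$ \hfill{\it \# Filter bank}
\ENDFOR
\STATE Draw $\ww\sim\cN(0,\mI_d)$ and $\zeta\sim\cN(0,1)$
\IF{$\max_{t\le\tau}\chi_r(\nabla^2F(\xx_t))+\lambda\zeta/\sqrt{2\ell}\le2\lambda$}
\STATE {\bfseries Output:} $\hat\xx=\xx_\tau+s_J\ww$
\ELSE
\STATE {\bfseries Output:} $\hat\xx=\xx_0$ \hfill{\it \# Too many unstable directions}
\ENDIF
\end{algorithmic}
\end{algorithm}

Let $J\ge0$ be the least integer with $\mu_J\ge L$, and let $\rho$ be the Lipschitz constant of the Hessian (\asref{as:hess} below). The parameters of Algorithm~\ref{alg:main} are
\begin{equation}\label{eq:params}
\eta=\frac1{16L},\quad \kappa_j=\eta\mu_j,\quad s_j^2=\frac{\sigma^2}{\eta\mu_j^3},\quad \ell=J+1+\ln\frac{8T}{\delta},\quad \theta^2=\frac{\eta\lambda^2}{16\ell^2r\rho^2}.
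\end{equation}
Note that $\mu_J<2L$, $\sum_j\mu_j<4L$ and $\ell\ge J+3$.

\subsection{Additional discussion}
{\bf Memory and computation cost:} The bank has $\cO(\log(L/\lambda))$ states. Each iteration uses one full gradient and the Hessian eigenpairs below $-4\lambda$. We work in the real-arithmetic model with exact eigendecomposition. An iteration therefore takes polynomial time, but it costs considerably more than an iteration of DiSK.

{\bf What is released:} Only $\hat\xx$ is released. The guarantee does not cover the iterates or the filter states.

\section{Theoretical analysis}\label{sec:theory}
The first three assumptions concern every possible sample $\xi$ and all $\xx,\yy\in\R^d$.
\begin{assumption}[Smoothness]\label{as:smooth}
$\norm{\nabla f(\xx;\xi)-\nabla f(\yy;\xi)}\le L\norm{\xx-\yy}$.
\end{assumption}
\begin{assumption}[Bounded Gradient]\label{as:bg}
$\norm{\nabla f(\xx;\xi)}\le G$.
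\end{assumption}
\begin{assumption}[Lipschitz Hessian]\label{as:hess}
$f(\cdot;\xi)$ is twice differentiable, and $\norm{\nabla^2f(\xx;\xi)-\nabla^2f(\yy;\xi)}\le\rho\norm{\xx-\yy}$. By increasing $\rho$ if needed, we take $\rho\ge L^2/G$.
\end{assumption}
The last assumption concerns only the dataset at hand, and it is used only for utility.
\begin{assumption}[Few Unstable Directions]\label{as:index}
For every $\xx$, at most $r$ eigenvalues of $\nabla^2F(\xx)$ lie below $-\lambda$.
\end{assumption}
\asref{as:smooth} and \asref{as:bg} are assumed by \citet{disk}; their variance assumption is unnecessary with full batches. \asref{as:hess} is usual in private second-order optimization \citep{ganesh2023,lowy2024}. \asref{as:index} holds in the following two cases.

{\bf Case I (bounded index):} $\nabla^2F$ has at most $r$ negative eigenvalues everywhere. Then \asref{as:index} holds for every $\lambda$. This covers objectives that are convex once $r$ of the parameters are fixed. With $r=1$ it covers all quasi-convex objectives, whose Hessians are positive semidefinite on the orthogonal complement of the gradient.

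{\bf Case II (bounded negative trace):} $\tr_-(\nabla^2F)\le\nu$ everywhere. Then \asref{as:index} holds for every $\lambda$ with $r=\lceil\nu/\lambda\rceil$. The function $\tr_-(\mH)=\max_{0\preceq\mB\preceq\mI}\tr(-\mB\mH)$ is convex, so it suffices to check the condition sample by sample. For example, let $f(\cdot;\xi)$ be a smooth, coordinate-wise nondecreasing function of $k$ smooth convex functions. Its Hessian is a positive semidefinite matrix plus a matrix of rank at most $k$, so $\nu\le kL$. A concrete instance is the robust loss $\ln(1+\norm{\xx-\xi}^2)$, whose empirical risk can have many local minima and curvature of full rank.

\subsection{Convergence analysis}
We first fix the noise level $\sigma$.
\begin{theorem}\label{thm:convergence}
Under \asref{as:smooth}--\asref{as:index}, the output of Algorithm~\ref{alg:main} satisfies
\[
\E\norm{\nabla F(\hat\xx)}^2\le\frac{65\,\ell L\Delta}{T}+6\,\ell^2d\sigma^2+\frac{L^2\lambda^2}{\rho^2}.
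\]
\end{theorem}
The proof is in Appendix~\ref{app:convergence}. The first two terms are those of noisy gradient descent, up to logarithms. The third is the cost of the low-rank noise. The improvement over DPSGD comes from how small $\sigma$ can be.

\subsection{Privacy-utility trade-off}
\begin{theorem}\label{thm:privacy}
Assume \asref{as:smooth}--\asref{as:hess} and put $\Lambda=1+\lambda T/L$. Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP if
\begin{equation}\label{eq:privacy}
\sigma\ge2^{15}\ell^{5/2}\,\frac{G\sqrt\Lambda}{N\epsilon}\qquad\text{and}\qquad \lambda^2\ge2^{9}\ell^3\,\frac{\rho G\sqrt{r\Lambda}}{N\epsilon}.
\end{equation}
\end{theorem}
The proof is in Appendices~\ref{app:coupling} and~\ref{app:privacy}. We have not optimized the constants or the logarithms. Composition over $T$ steps would make $\sigma$ proportional to $\sqrt T$. In \eqref{eq:privacy}, $T$ is replaced by $\Lambda$, and the second condition does not involve $d$. Combining the two theorems gives our main result.

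\begin{theorem}\label{thm:main}
Assume \asref{as:smooth}--\asref{as:hess}. Let $\lambda\in(0,L/80]$ and $\alpha^2=\beta^2+\beta\sqrt{\lambda\Delta}$. Run Algorithm~\ref{alg:main} with $T=\lceil L\Delta/\alpha^2\rceil$ and $\sigma=2^{16}\ell^{5/2}\alpha/\sqrt d$. If
\begin{equation}\label{eq:cond}
\lambda^2\ge2^{10}\ell^3\rho\,\alpha\sqrt{r/d},
\end{equation}
then the algorithm is $(\epsilon,\delta)$-DP. On every dataset that satisfies \asref{as:index},
\[
\E\norm{\nabla F(\hat\xx)}^2=\cO\left(\ell^7\left(\frac{G^2d}{N^2\epsilon^2}+\frac{G\sqrt{\lambda\Delta d}}{N\epsilon}\right)+\frac{L^2\lambda^2}{\rho^2}\right).
\]
\end{theorem}

In Cases I and II, the threshold $\lambda$ is ours to choose.
\begin{corollary}\label{cor:main}
Assume \asref{as:smooth}--\asref{as:hess} and $\beta\le1$. Let $\tO$ hide powers of $\ln(2N/\delta)$ and the dependence on $G,L,\rho,\Delta$. In each case below, there is an $(\epsilon,\delta)$-DP algorithm with $\cO(\beta^{-2})$ iterations and the stated guarantee.
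\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item If $\nabla^2F$ has at most $r$ negative eigenvalues everywhere, where $1\le r\le d\beta^{4/3}$, then
\[
\E\norm{\nabla F(\hat\xx)}^2=\tO\big(\beta^2+\beta^{8/7}(r/d)^{1/7}\big).
\]
This is $\tO(\beta^2)$ when $r\le d\beta^6$.
\item If $\tr_-(\nabla^2F)\le\nu$ everywhere, where $L\le\nu\le d\beta^2$, then
\[
\E\norm{\nabla F(\hat\xx)}^2=\tO\big(\beta^2+\beta^{10/9}(\nu/d)^{1/9}\big).
\]
This is $\tO(\beta^2)$ when $\nu\le d\beta^8$.
\end{enumerate}
\end{corollary}
Both statements are proved in Appendix~\ref{app:main}.

{\bf Utility improvement:} The second term in (a) equals $\beta^{4/3}\big(r/(d\beta^{4/3})\big)^{1/7}$, and the second term in (b) equals $\beta^{4/3}\big(\nu/(d\beta^2)\big)^{1/9}$. So each bound meets the variance-reduced rate at the boundary of its range and gains a polynomial factor inside it. Up to constants, the range in (a) is $d\ge r^{3/5}(N\epsilon)^{4/5}$, and the convex rate is reached for $d\ge r^{1/4}(N\epsilon)^{3/2}$. In (b), the two thresholds are $\sqrt\nu\,N\epsilon$ and $\nu^{1/5}(N\epsilon)^{8/5}$. Only the fraction $r/d$ matters: for fixed $\beta$, the number of negative eigenvalues may grow linearly with $d$.

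If \asref{as:index} is in doubt, one can split the privacy budget, also run private SpiderBoost, and compare the two gradient norms with the Laplace mechanism. Each norm has sensitivity at most $2G/N$, so the comparison adds $\cO(G/(N\epsilon))$ to the smaller of the two expected norms.

{\bf Optimality:} \citet{arora2023} proved that $\beta^2$ is unavoidable for convex losses, using a Huber loss. That loss violates \asref{as:hess}, so we record a smooth variant of their reduction. It is proved in Appendix~\ref{app:lower}.
\begin{proposition}\label{prop:lower}
Let $\rho\ge L^2/G$, $\Delta\ge G^2/(8L)$, $2^{-\Omega(N)}\le\delta\le N^{-1-\Omega(1)}$ and $d\ge\ln(1/\delta)$. There is a convex loss satisfying \asref{as:smooth}--\asref{as:hess}, with $F(\xx_0)-\inf F\le\Delta$ on all datasets, for which every $(\epsilon,\delta)$-DP algorithm has
$\E\norm{\nabla F(\hat\xx)}^2=\Omega\big(\min\{G^2,\beta^2\ln(1/\delta)\}\big)$
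on some dataset.
\end{proposition}
Convex losses belong to both Case I and Case II. Hence the minimax rate for these non-convex classes is $\tilde\Theta(\beta^2)$ when $r\le d\beta^6$ or $\nu\le d\beta^8$, respectively. We do not know whether the second terms in Corollary~\ref{cor:main} are necessary.

\appendix
\section{Auxiliary results}\label{app:tools}
\subsection{Proof of Lemma~\ref{le:shift}}
Let $Y=\sum_k\lin{\bb_k,\omega_k}$. Conditioning on the past one step at a time gives $\E\exp(cY-c^2\norm{\bb}^2/2)=1$ for every real $c$.

Take $c=-1$, and let $\mathbb Q$ be the probability measure with density $\exp(-Y-\norm{\bb}^2/2)$. Under $\mathbb Q$, the conditional law of $\omega_k$ given the past is $\cN(-\bb_k,\mI)$. So $\omega+\bb$ is standard Gaussian under $\mathbb Q$.

Take $c=4\ell/\epsilon$. Markov's inequality gives $\Pr[Y>\epsilon/2,\ \norm{\bb}^2\le\epsilon^2/(8\ell)]\le e^{-2\ell+\ell}=e^{-\ell}$. Thus, outside an event of probability at most $\delta_0+e^{-\ell}$, the two outputs agree and $Y+\norm{\bb}^2/2\le\epsilon$. Hence
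\[
\Pr[\mathcal A(\omega)\in\mathcal S]\le e^\epsilon\,\mathbb Q[\mathcal A'(\omega+\bb)\in\mathcal S]+\delta_0+e^{-\ell},
\]
which is the claim. \qed

\subsection{Spectral and Gaussian estimates}
\begin{lemma}\label{le:spectral}
Let $\mH,\mH'$ be symmetric with norms at most $L$, and let $\mP=\phi(\mH)$, $\mP'=\phi(\mH')$.
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item $\mP^2\preceq L\mI$ and $\mH+2\mP^2\succeq-8\lambda\mI$.
\item $|\chi_r(\mH)-\chi_r(\mH')|\le\norm{\mH-\mH'}$.
\item If $\chi_r(\mH),\chi_r(\mH')\le4\lambda$, then $\mP$ and $\mP'$ have rank at most $r$, and $\norm{\mP-\mP'}_F^2\le\frac{r}{8\lambda}\norm{\mH-\mH'}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\phi(h)^2\le(-h)_+\le(\phi(h)+2\sqrt\lambda)^2\le2\phi(h)^2+8\lambda$. Part (b) is Weyl's inequality.

For (c), note that $\phi$ vanishes on $[-4\lambda,\infty)$ and is $1/(4\sqrt\lambda)$-Lipschitz. Let $(h_i,\pp_i)$ and $(h_k',\pp_k')$ be orthonormal eigenpairs in increasing order. Then $\phi(h_i)=\phi(h_k')=0$ for $i,k>r$, and
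\[
\norm{\mP-\mP'}_F^2=\sum_{i,k}(\phi(h_i)-\phi(h_k'))^2\lin{\pp_i,\pp_k'}^2
\le\frac1{16\lambda}\sum_{i\le r\text{ or }k\le r}\lin{\pp_i,(\mH-\mH')\pp_k'}^2 .
\]
The last sum covers at most $r$ rows and $r$ columns, and each contributes at most $\norm{\mH-\mH'}^2$.
\end{proof}

\begin{lemma}\label{le:mgf}
Let $\uu$ be standard Gaussian, $\pp$ a vector, $\mB$ a matrix and $\gamma>0$. If $2\gamma\norm{\mB}_F^2\le b<1$, then
\[
\E\exp\big(\gamma\norm{\pp+\mB\uu}^2\big)\le(1-b)^{-1/2}\exp\Big(\frac{\gamma\norm{\pp}^2}{1-b}\Big).
\]
\end{lemma}
\begin{proof}
In a singular basis of $\mB$, the expectation is $\prod_i(1-b_i)^{-1/2}\exp(\gamma p_i^2/(1-b_i))$, where $b_i$ is $2\gamma$ times the $i$th squared singular value. Since $\sum_ib_i\le b$, we have $b_i\le b$ and $\prod_i(1-b_i)\ge1-b$.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}\label{app:proof}
We write $X_t=(\xx_t,\zz_t^0,\dots,\zz_t^J)$, and $\E_t$ for expectation given the noise drawn before iteration $t$. For any block vector $V=(\vv,\vv^0,\dots,\vv^J)$,
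\begin{equation}\label{eq:quad}
\sum_j\mu_j\norm{\vv-\vv^j}^2\le2\sum_j\mu_j\big(\norm{\vv}^2+\norm{\vv^j}^2\big)\le8L\norm{V}^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:convergence}}\label{app:convergence}
We may run the loop for $T$ iterations and draw $\tau$ afterwards. The update is
\[
X_{t+1}=X_t-\eta\nabla\Psi(X_t)+\big(\theta\mP_t\uu_t,\ \kappa_0s_0\ww_t^0,\dots,\kappa_Js_J\ww_t^J\big).
\]
By \eqref{eq:quad}, $\Psi$ is $9L$-smooth, so the gradient step decreases it by at least $\frac\eta2\norm{\nabla\Psi(X_t)}^2$. The noise blocks are conditionally independent and centered. Applying \asref{as:smooth} to $F$ and expanding the quadratic terms of \eqref{eq:psi} gives
\begin{align*}
\E_t\Psi(X_{t+1})-\Psi(X_t)&\le-\frac\eta2\norm{\nabla\Psi(X_t)}^2+\frac{L+\sum_j\mu_j}{2}\,\theta^2\tr(\mP_t^2)+\frac d2\sum_j\mu_j\kappa_j^2s_j^2\\
&\stackrel{(a)}{\le}-\frac\eta2\norm{\nabla\Psi(X_t)}^2+\frac\eta2\Big(\frac{5L^2\lambda^2}{16\ell^2\rho^2}+\ell d\sigma^2\Big).
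\end{align*}
Step $(a)$ uses $\mu_j\kappa_j^2s_j^2=\eta\sigma^2$, the value of $\theta$, and $\tr(\mP_t^2)\le rL$, which follows from \asref{as:index} and Lemma~\ref{le:spectral}. Since $\Psi(X_0)-\inf\Psi\le\Delta$, averaging over $t$ yields
\[
\E\norm{\nabla\Psi(X_\tau)}^2\le\frac{32L\Delta}{T}+\ell d\sigma^2+\frac{5L^2\lambda^2}{16\ell^2\rho^2}.
\]
The $J+2\le\ell$ blocks of $\nabla\Psi(X_\tau)$ sum to $\nabla F(\xx_\tau)$, so $\norm{\nabla F(\xx_\tau)}^2\le\ell\norm{\nabla\Psi(X_\tau)}^2$. Also, $L^2s_J^2\le16\sigma^2$. Therefore
\[
\E\norm{\nabla F(\xx_\tau+s_J\ww)}^2\le2\ell\,\E\norm{\nabla\Psi(X_\tau)}^2+32d\sigma^2\le\frac{64\ell L\Delta}{T}+6\ell^2d\sigma^2+\frac{L^2\lambda^2}{\rho^2},
\]
where we used $\ell\ge3$. Under \asref{as:index}, the final test fails only if $\zeta>\sqrt{2\ell}$, which has probability at most $e^{-\ell}\le1/(8T)$. Smoothness gives $\norm{\nabla F(\xx_0)}^2\le2L\Delta$, so this event adds at most $L\Delta/(4T)$. \qed

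\subsection{The coupling}\label{app:coupling}
In this subsection and the next, we assume \asref{as:smooth}--\asref{as:hess} and \eqref{eq:privacy}. Fix neighboring datasets $\cD,\cD'$. Since $\tau$ is independent of the data, it suffices to prove privacy for each fixed $\tau$. Primes denote quantities of the run on $\cD'$. Let
\[
V_t=X_t-X_t'=(\vv_t,\vv_t^0,\dots,\vv_t^J),\qquad \mH_t=\nabla^2F(\xx_t),\qquad \mH_t'=\nabla^2F'(\xx_t').
\]

{\bf Schedule.} For $0\le t\le\tau$, define a feedback gain $a_t$, a contraction rate $q_t$ and a radius $R_t$ by
\[
\frac1{a_t}=\min\Big\{\frac1{\mu_0},\ \frac1L+\frac{\eta(\tau-t)}{512\ell}\Big\},\qquad q_t=\frac{\eta a_t}{16\ell},\qquad R_t=\frac{256\ell G}{Na_t}=\frac{16\eta G}{Nq_t}.
\]
The sequence $a_t$ is nondecreasing, lies in $[\mu_0,L]$, and ends at $a_\tau=L$. In particular, $5\eta\lambda/\ell\le q_t\le1$. Multiplying $1/a_t-1/a_{t+1}\le\eta/(512\ell)$ by $a_t$ gives $a_t/a_{t+1}\ge1-q_t/32$. Hence
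\begin{equation}\label{eq:ratio}
1\le R_t^2/R_{t+1}^2\le1+q_t/8 .
\end{equation}
For $t<\tau$ we have $\eta a_t\le\eta\mu_0+512\ell/(\tau-t)$. Since $\eta\mu_0=5\lambda/L$ and $1+\ln T\le\ell$,
\begin{equation}\label{eq:sums}
\sum_{t<\tau}\eta a_t\le\frac{5\lambda T}{L}+512\ell^2\le512\ell^2\Lambda,\qquad \sum_{t<\tau}q_t\le32\ell\Lambda .
\end{equation}
Put $\bar R=4\ell G/(\lambda N)$, so that $R_t\le\bar R$. The second condition in \eqref{eq:privacy} implies $2\rho\bar R\le\lambda$. The convention $\rho\ge L^2/G$ implies $2L/N\le\rho R_t$. So whenever $\norm{V_t}\le R_t$,
\begin{equation}\label{eq:hessgap}
\norm{\mH_t-\mH_t'}\le\rho\norm{\vv_t}+\frac{2L}{N}\le2\rho R_t\le2\rho\bar R\le\lambda .
\end{equation}

{\bf Shifts.} Let $S$ be the first $t\in\{0,\dots,\tau\}$ such that
\[
t=\tau,\qquad\text{or}\qquad \norm{V_t}>R_t,\qquad\text{or}\qquad \max\{\chi_r(\mH_t),\chi_r(\mH_t')\}>4\lambda .
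\]
The run on $\cD$ uses its own noise. At each iteration $t<S$, the run on $\cD'$ uses
\begin{equation}\label{eq:shifts}
\uu_t'=\uu_t+\frac{4\eta}{\theta}\mP_t'\vv_t,\qquad (\ww_t^j)'=\ww_t^j+\frac{\eta a_t}{\kappa_js_j}\,\mathbf 1[\mu_j\le a_t]\,\vv_t^j .
\end{equation}
At iterations $t\ge S$, the two runs use the same noise. The event $\{t<S\}$ and the shifts at iteration $t$ are functions of the noise drawn before iteration $t$.

We track the normalized distance and the normalized feedback effort,
\[
U_t=\frac{\norm{V_t}^2}{R_t^2},\qquad D_t=\frac{2\eta\norm{\mP_t'\vv_t}^2}{R_t^2}.
\]
\begin{lemma}\label{le:step}
Let $\gamma=2\ell$. On the event $\{t<S\}$,
\[
\E_t\,e^{\gamma U_{t+1}}\le\exp\Big(\gamma\Big[\Big(1-\frac{q_t}{4}\Big)U_t+\frac{q_t}{8}-D_t\Big]\Big).
\]
\end{lemma}
\begin{proof}
Write $a=a_t$ and $q=q_t$.

{\bf Step 1: the recursion.} We have $\nabla F(\xx_t)-\nabla F'(\xx_t')=\bar\mH\vv_t+\ee$, where
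\[
\bar\mH=\int_0^1\nabla^2F'(\xx_t'+s\vv_t)\,\mathrm ds,\qquad \ee=\nabla F(\xx_t)-\nabla F'(\xx_t).
\]
Here $\norm{\ee}\le2G/N$ and $\norm{\bar\mH-\mH_t'}\le\rho R_t\le\lambda$. Subtracting the two updates and using \eqref{eq:shifts} gives
\[
V_{t+1}=A+\big(\theta(\mP_t-\mP_t')\uu_t,0,\dots,0\big),\qquad A:=(\mI-\eta\mM)V_t-\eta(\ee,0,\dots,0).
\]
The matrix $\mM$ is symmetric, and its quadratic form at an arbitrary $V=(\vv,\vv^0,\dots,\vv^J)$ is
\[
V^\top\mM V=\vv^\top\big(\bar\mH+4(\mP_t')^2\big)\vv+Q(V),\qquad Q(V):=\sum_j\mu_j\norm{\vv-\vv^j}^2+a\sum_{j:\,\mu_j\le a}\norm{\vv^j}^2 .
\]

{\bf Step 2: bounds on $\mM$.} Let $k\le J$ be the largest index with $\mu_k\le a$. Since $\mu_0\le a\le\mu_J$, this index exists and $\mu_k>a/2$. The two terms of $Q$ with index $k$ give
\[
Q(V)\ge\frac a2\big(\norm{\vv-\vv^k}^2+\norm{\vv^k}^2\big)\ge\frac a4\norm{\vv}^2\ge20\lambda\norm{\vv}^2 .
\]
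For $j>k$ we have $\mu_j>a$. Hence
\[
\norm{V}^2\le(2J+1)\norm{\vv}^2+\sum_{j\le k}\norm{\vv^j}^2+2\sum_{j>k}\norm{\vv-\vv^j}^2\le\frac{8J+6}{a}Q(V)\le\frac{8\ell}{a}Q(V).
\]
Lemma~\ref{le:spectral}(a) gives $\bar\mH+4(\mP_t')^2\succeq2(\mP_t')^2-9\lambda\mI$. Combining these three facts,
\[
V^\top\mM V\ge2\norm{\mP_t'\vv}^2+\frac12Q(V)\ge2\norm{\mP_t'\vv}^2+\frac q\eta\norm{V}^2 .
\]
In the other direction, \eqref{eq:quad} and Lemma~\ref{le:spectral}(a) give $\mM\preceq(L+4L+8L+L)\mI$. So $0\preceq\eta\mM\preceq\mI$, and therefore $(\mI-\eta\mM)^2\preceq\mI-\eta\mM$. It follows that
\[
\norm{(\mI-\eta\mM)V_t}^2\le R_t^2\big[(1-q)U_t-D_t\big].
\]

{\bf Step 3: the replaced sample.} By the definition of $R_t$, $\eta\norm{\ee}\le qR_t/8$. Young's inequality gives
\begin{equation}\label{eq:A}
\frac{\norm{A}^2}{R_t^2}\le\Big(1+\frac q2\Big)\big[(1-q)U_t-D_t\big]+\Big(1+\frac2q\Big)\frac{q^2}{64}\le\Big(1-\frac q2\Big)U_t-D_t+\frac{3q}{64}.
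\end{equation}

{\bf Step 4: the noise mismatch.} Let $\mB=\theta(\mP_t-\mP_t')/R_{t+1}$. Since $t<S$, Lemma~\ref{le:spectral}(c) applies. Together with \eqref{eq:hessgap} and \eqref{eq:ratio}, it gives
\[
\norm{\mB}_F^2\le\frac{\theta^2r}{8\lambda}\cdot\frac{4\rho^2R_t^2}{R_{t+1}^2}\le\frac{\theta^2r\rho^2}{\lambda}=\frac{\eta\lambda}{16\ell^2},\qquad\text{so}\qquad 2\gamma\norm{\mB}_F^2\le\frac{\eta\lambda}{4\ell}\le\frac q{16}.
\]
Apply Lemma~\ref{le:mgf} with $b=q/16$. We have $(1-b)^{-1}\le1+q/8$ and $(1-b)^{-1/2}\le e^{q/16}$. Using \eqref{eq:ratio} again,
\[
\E_t\,e^{\gamma U_{t+1}}\le\exp\Big(\frac q{16}+\gamma\Big(1+\frac q8\Big)^2\frac{\norm{A}^2}{R_t^2}\Big).
\]
Now insert \eqref{eq:A}. The claim follows from $(1+q/8)^2(1-q/2)\le1-q/4$, $(9/8)^2\cdot3/64\le1/16$, $D_t\ge0$ and $\gamma\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
{\bf Step 1: a good event.} Let $m_t=\E\big[e^{\gamma U_t}\mathbf 1[t\le S]\big]$, so $m_0=1$. Drop $D_t$ in Lemma~\ref{le:step} and use the convexity of the exponential. This gives
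\[
m_{t+1}\le\Big(1-\frac{q_t}4\Big)m_t+\frac{q_t}4e^{\gamma/2}.
\]
By induction, $m_t\le e^{\gamma/2}$ for all $t\le\tau$. Markov's inequality and a union bound yield
\[
\Pr[U_S>1]\le Te^{-\gamma/2}=Te^{-\ell}\le\delta/8 .
\]
Lemma~\ref{le:step} also shows that $\exp\big(\gamma[U_{t\wedge S}+\sum_{s<t\wedge S}(D_s-q_s/8)]\big)$ is a supermartingale that starts at $1$. So, with probability at least $1-e^{-\gamma}\ge1-\delta/8$,
\begin{equation}\label{eq:effort}
\sum_{t<S}D_t\le1+\sum_{t<\tau}\frac{q_t}8\stackrel{\eqref{eq:sums}}{\le}5\ell\Lambda .
\end{equation}
Finally, $\Pr[\zeta<-\sqrt{2\ell}]\le e^{-\ell}\le\delta/8$. Let $\mathcal G$ be the event that $U_S\le1$, \eqref{eq:effort} holds, and $\zeta\ge-\sqrt{2\ell}$. Then $\Pr[\mathcal G]\ge1-3\delta/8$. On $\mathcal G$, inequality \eqref{eq:hessgap} holds for every $t\le S$.

{\bf Step 2: the outputs agree on $\mathcal G$.} If $S<\tau$, give both runs the same $\ww$ and $\zeta$. On $\mathcal G$, the stop can only be due to one of $\chi_r(\mH_S),\chi_r(\mH_S')$ exceeding $4\lambda$. By \eqref{eq:hessgap} and Lemma~\ref{le:spectral}(b), both then exceed $3\lambda$. Both test statistics exceed $2\lambda$, and both runs output $\xx_0$.

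If $S=\tau$, give the second run
\begin{equation}\label{eq:final}
\ww'=\ww+\frac{\vv_\tau}{s_J},\qquad \zeta'=\zeta+\frac{\sqrt{2\ell}}{\lambda}\Big(\max_{t\le\tau}\chi_r(\mH_t)-\max_{t\le\tau}\chi_r(\mH_t')\Big).
\end{equation}
These shifts depend only on the noise drawn in the loop. They make the test statistics equal and the candidate outputs equal.

{\bf Step 3: the size of the shifts on $\mathcal G$.} We have $\kappa_j^2s_j^2=\eta\sigma^2/\mu_j$, and only filters with $\mu_j\le a_t$ are shifted. So the filter shifts in \eqref{eq:shifts} have total squared norm at most
\[
\sum_{t<S}\frac{\eta a_t^3R_t^2}{\sigma^2}=\frac{2^{16}\ell^2G^2}{N^2\sigma^2}\sum_{t<S}\eta a_t\stackrel{\eqref{eq:sums}}{\le}\frac{2^{25}\ell^4\Lambda G^2}{N^2\sigma^2}.
\]
The shifts of the $\uu_t$ have total squared norm
\[
\frac{8\eta}{\theta^2}\sum_{t<S}R_t^2D_t\stackrel{\eqref{eq:effort}}{\le}\frac{128\ell^2r\rho^2}{\lambda^2}\cdot\frac{16\ell^2G^2}{\lambda^2N^2}\cdot5\ell\Lambda=\frac{10240\,\ell^5\Lambda r\rho^2G^2}{N^2\lambda^4}.
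\]
If they are used, the two shifts in \eqref{eq:final} have squared norms at most
\[
\frac{R_\tau^2}{s_J^2}\le\frac{2^{15}\ell^2G^2}{N^2\sigma^2}\qquad\text{and}\qquad\frac{2\ell(2\rho\bar R)^2}{\lambda^2}=\frac{128\,\ell^3\rho^2G^2}{N^2\lambda^4},
\]
where the first bound uses $a_\tau=L$ and $\mu_J<2L$. Adding the four bounds, the full shift $\bb$ satisfies
\[
\norm{\bb}^2\le\frac{2^{26}\ell^4\Lambda G^2}{N^2\sigma^2}+\frac{2^{14}\ell^5\Lambda r\rho^2G^2}{N^2\lambda^4}\stackrel{\eqref{eq:privacy}}{\le}\frac{\epsilon^2}{16\ell}+\frac{\epsilon^2}{16\ell}=\frac{\epsilon^2}{8\ell}.
\]
Lemma~\ref{le:shift} applies with $\delta_0=3\delta/8$, and $\delta_0+e^{-\ell}\le\delta$. The ordered pair $(\cD,\cD')$ was arbitrary, so the algorithm is $(\epsilon,\delta)$-DP. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
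Since $T\le1+L\Delta/\alpha^2$ and $\alpha^2\ge\beta\sqrt{\lambda\Delta}$,
\[
\Lambda\le2+\frac{\lambda\Delta}{\alpha^2}\le2+\frac{\sqrt{\lambda\Delta}}{\beta}\le\frac{2\alpha^2}{\beta^2}.
\]
Hence $G\sqrt\Lambda/(N\epsilon)\le2\alpha/\sqrt d$. The choice of $\sigma$ and condition \eqref{eq:cond} therefore imply \eqref{eq:privacy}, and Theorem~\ref{thm:privacy} gives privacy. In Theorem~\ref{thm:convergence}, we have $L\Delta/T\le\alpha^2$ and $\ell^2d\sigma^2=\cO(\ell^7\alpha^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Constants may depend on $G,L,\rho,\Delta$. For every $\lambda\in[\beta^2,L/80]$, the parameters of Theorem~\ref{thm:main} satisfy $2^J=\cO(\beta^{-2})$ and $T=\cO(\beta^{-2})$. Since $\beta\ge G/N$, there is $\ell_*=\cO(\ln(2N/\delta))$, with $\ell_*\ge1$, such that $\ell\le\ell_*$ for all these $\lambda$. Moreover, $\alpha^2\le(1+\sqrt\Delta)\beta\sqrt\lambda$. Squaring \eqref{eq:cond} shows that it is implied by
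\begin{equation}\label{eq:cond2}
\lambda^{7/2}\ge C_0\,\ell_*^6\,\beta r/d,\qquad C_0:=2^{20}\rho^2(1+\sqrt\Delta).
\end{equation}
For a sufficiently large constant $C\ge1$, choose
\[
\text{(a)}\quad\lambda=C\ell_*^2\max\big\{\beta^2,(\beta r/d)^{2/7}\big\},\qquad\quad
\text{(b)}\quad\lambda=C\ell_*^2\max\big\{\beta^2,(\beta\nu/d)^{2/9}\big\}.
\]
In both cases, the assumed upper bound on $r$ or $\nu$ gives $\lambda\le C\ell_*^2\beta^{2/3}$.

If $\lambda>L/80$, then $\beta=\Omega(\ell_*^{-3})$, and the output $\xx_0$ already has squared gradient norm at most $G^2=\tO(\beta^2)$.

Otherwise, run Algorithm~\ref{alg:main} as in Theorem~\ref{thm:main}. In case (b), use $r=\lceil\nu/\lambda\rceil$, which is at most $2\nu/\lambda$ because $\nu\ge L\ge\lambda$. In both cases \asref{as:index} and \eqref{eq:cond2} hold, so
\[
\E\norm{\nabla F(\hat\xx)}^2=\tO\big(\beta\sqrt\lambda+\lambda^2\big)=\tO\big(\beta\sqrt\lambda\big),
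\]
where the last step uses $\lambda^{3/2}=\tO(\beta)$. Substituting the two values of $\lambda$ gives the two bounds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
We use Theorem~1.1 of \citet{steinke2015}. For $\epsilon,\delta$ in the stated range and $a\le1/10$, it says the following. Suppose that an $(\epsilon,\delta)$-DP algorithm estimates the mean $\bar\xi$ of $N$ points of $\{\pm1\}^d$ by some $\hat\mm\in[-1,1]^d$, with $\E\norm{\hat\mm-\bar\xi}_1\le ad$ on every dataset. Then $N=\Omega\big(\sqrt{d\ln(1/\delta)}/(\epsilon a)\big)$.

By translation, assume $\xx_0=0$. Let $c=G/L$ and $\psi(\xx)=\sqrt{c^2+\norm{\xx}^2}$. For $\xi\in\{\pm1\}^d$, define
\[
f(\xx;\xi)=\frac G2\psi(\xx)-\frac{G}{4\sqrt d}\lin{\xi,\xx}.
\]
We have $\norm{\nabla\psi}\le1$ and $0\preceq\nabla^2\psi\preceq\mI/c$, so $f$ is convex and satisfies \asref{as:smooth} and \asref{as:bg}. The third derivative of $\psi$ along a unit vector $\pp$ is $-3t(1-t^2)/\psi^2$, where $t=\lin{\xx,\pp}/\psi\in[-1,1]$. Its absolute value is at most $2/c^2$. The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal, so the Hessian of $f$ is Lipschitz with constant $G/c^2=L^2/G\le\rho$. This is \asref{as:hess}. Furthermore,
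\[
F(0)-\inf F\le\frac{Gc}2-c\sqrt{\frac{G^2}4-\frac{G^2}{16}}\le\frac{G^2}{8L}\le\Delta .
\]

Given a private output $\hat\xx$, let $\hat\mm$ be $2\sqrt d\,\nabla\psi(\hat\xx)$, clipped coordinate-wise to $[-1,1]$. This is post-processing, so $\hat\mm$ is private. Also,
\[
\norm{\hat\mm-\bar\xi}_1\le\sqrt d\,\norm{2\sqrt d\,\nabla\psi(\hat\xx)-\bar\xi}=\frac{4d}{G}\norm{\nabla F(\hat\xx)}.
\]
Hence $\E\norm{\nabla F(\hat\xx)}=\Omega\big(\min\{G,\beta\sqrt{\ln(1/\delta)}\}\big)$ on some dataset. Jensen's inequality completes the proof. \qed

\end{document}
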